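# A Line Search Penalty Method with a Worst-Case Optimal Steering Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steering rules raise the penalty parameter of an SQP method before the penalty function has been minimized. This paper determines what such rules can achieve in the worst case. We assume that the objective and its gradient are bounded, that all gradients are Lipschitz continuous, and that the Hessian approximations are bounded and uniformly positive definite. No constraint qualification is imposed. We give a line search method that reaches an approximate unscaled KKT point, or an approximate infeasible stationary point, in $O(\epsilon^{-3})$ evaluations. The bound improves to $O(\sigma^{-1}\epsilon^{-2})$ when the constraint violation has slope at least $\sigma\in[\epsilon,1]$, although the iteration uses neither $\epsilon$ nor $\sigma$. For small $\epsilon$ and $\sigma$ and unrestricted dimension, no deterministic or randomized method can improve either order. If the parameter is raised only at $\epsilon$-stationary points of the penalty function, the same iteration can require order $\epsilon^{-4}$ evaluations. We also show that the steering method of Byrd, Lopez-Calva and Nocedal can cycle on a polynomial problem in two variables, with a limit point that is feasible and regular but is not a KKT point.

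## 1 Introduction

An exact penalty method must find a suitable penalty parameter while it solves the problem. The traditional remedy for a parameter that is too small is to minimize the penalty function, observe that the result is infeasible, and try a larger value. Steering rules [9] act earlier. They compare each step with the best available reduction in linearized infeasibility, and raise the parameter when the step falls short.

Byrd, Lopez-Calva and Nocedal [7] brought these rules to line search SQP methods. Their aim was a single iteration that handles regular, degenerate and infeasible problems alike, and that saves work over the traditional update. When the parameter diverges, their main theorem provides one limit point that is either an infeasible stationary point or a feasible point where the Mangasarian–Fromovitz constraint qualification (MFCQ) fails. Their closing section asserts more: that every limit point is of one of these two types or is a KKT point. They do not bound the work.

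In this paper we show that one steering rule, suitably guarded, is optimal in the worst case. Let $\sigma\in[0,1]$ be a lower bound on the slope of the constraint violation, as defined in Section 2; the value $\sigma=0$ is always allowed. Under standard boundedness and Lipschitz assumptions, the new method reaches an $\epsilon$-approximate KKT point or infeasible stationary point in

$$O\big(\epsilon^{-2}/\max\{\sigma,\epsilon\}\big) \tag{1.1}$$

evaluations. For small $\sigma$ and $\epsilon$ and unrestricted dimension, we prove a matching lower bound for all methods. The evaluation complexity of this class of nonlinear programs is therefore of order $\epsilon^{-3}$, against $\epsilon^{-2}$ without constraints. With the traditional update, the same iteration can be slower by a factor of order $1/\max\{\sigma,\epsilon\}$.

The method of [7] has to be modified, because the assertion about its limit points is false. We exhibit a problem with cubic constraints, equivalent to minimizing a parabola over an interval, on which it cycles from an open set of starting points. One limit point is feasible, has linearly independent active gradients, and is not a KKT point. A second example, with $C^\infty$ data, has an infeasible limit point that is not stationary. The new method has no limit points of the second kind when its iterates are bounded. If the constraints are also analytic, it has none of the first kind.

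The closest complexity result is that of Cartis, Gould and Toint [11]. Their exact penalty method with steering needs $O(\epsilon^{-2})$ evaluations if the parameter stays bounded and $O(\epsilon^{-5})$ otherwise. Facchinei et al. [14] obtain $O(\epsilon^{-4})$ for an SQP-type method without constraint qualifications, using a different stopping test. The order $\epsilon^{-2}$ is known for SQP with uniformly full rank Jacobians [13], and for a two-phase method when the KKT residual is divided by the size of the multipliers [12]. Our lower bound shows that this scaling cannot be removed.

Upper bounds of order $\epsilon^{-3}$, up to logarithms, already occur for two-phase methods under certain assumptions or stopping tests [3], and for penalty methods started near the feasible set [15]. What is new here, to our knowledge, is the lower bound, and its attainment for every $\sigma$ by a one-phase line search method that is not given the tolerance. The lower bound embeds the unconstrained hard instance of Carmon et al. [10] in a constraint.

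Other failures of line search iterations are described in [8, 19]. Different ways of controlling the step or the parameter appear in [5, 6, 16], and convergence of penalty SQP iterates under a constraint qualification is studied in [4].

Section 2 states the algorithm and Section 3 analyzes it. Section 4 contains the counterexamples and lower bounds.

## 2 A Damped Line Search Penalty Method

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c_i(x)\ge 0,\ i\in\mathcal I,\qquad c_i(x)=0,\ i\in\mathcal E. \tag{2.1}$$

Norms are Euclidean unless marked otherwise, and $[t]^\pm=\max\{\pm t,0\}$. The constraint violation and the penalty function are

$$v(x)=\sum_{i\in\mathcal I}[c_i(x)]^-+\sum_{i\in\mathcal E}|c_i(x)|,\qquad \phi_\pi(x)=f(x)+\pi v(x).$$

Let $m_x(d)$ be the convex function obtained from $v(x)$ by replacing each $c_i(x)$ with $c_i(x)+\nabla c_i(x)^Td$. Given a symmetric positive definite matrix $B$, the search direction $d$ minimizes

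$$q(d)=f(x)+\nabla f(x)^Td+\tfrac12d^TBd+\pi m_x(d), \tag{2.2}$$

and the predicted reduction is $P=q(0)-q(d)$. For a fixed $\eta\in(0,1)$, a steplength $\alpha$ is acceptable if

$$\phi_\pi(x)-\phi_\pi(x+\alpha d)\ge\eta\alpha P. \tag{2.3}$$

We refer to the method of [7] as **Algorithm I**. It takes $B=W_k$, a Hessian approximation, and keeps $\pi$ if $m_x(d)=0$. Otherwise it computes the largest reduction $\chi^{\rm LP}$ of $m_x$ over a box $\|d\|_\infty\le\Delta_k$, where $\Delta_k\ge\Delta_{\min}>0$. It stops if $\chi^{\rm LP}=0<v(x)$. If it does not stop, it raises $\pi$ until the following rules hold, for fixed $0<\epsilon_2<\epsilon_1\le1$.

- **R1.** If the linearized constraints can be satisfied in the box, then $m_x(d)=0$.
- **R2.** If they cannot, then $m_x(0)-m_x(d)\ge\epsilon_1\chi^{\rm LP}$.
- **R3.** $P\ge\epsilon_2\pi\chi^{\rm LP}$.

The steplength is the first of $1,\tau,\tau^2,\dots$ that satisfies (2.3), where $\tau\in(0,1)$.

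The new method measures the available progress in feasibility by

$$\chi(x)=v(x)-\min_{\|d\|\le1}m_x(d).$$

We use a ball so that our bounds are independent of the dimension. The function $\chi$ is continuous, satisfies $0\le\chi\le v$, and vanishes exactly at the stationary points of $v$.

For multipliers with $\lambda_i\ge0$, $i\in\mathcal I$, the optimality error is

$$e(x,\lambda)=\max\Big\{\big\|\nabla f(x)-\sum_i\lambda_i\nabla c_i(x)\big\|,\ \sum_{i\in\mathcal I}\lambda_i[c_i(x)]^+\Big\}.$$

The optimality conditions of (2.2) provide such multipliers, with $\|\lambda\|_\infty\le\pi$ and

$$\nabla f(x)-\sum_i\lambda_i\nabla c_i(x)=-Bd,\qquad \pi m_x(d)=-\sum_i\lambda_i\big(c_i(x)+\nabla c_i(x)^Td\big). \tag{2.4}$$

**Algorithm II: Damped Line Search Penalty SQP Method**

Initial data: $x_1$, $\eta\in(0,1)$, $\pi_0=1$, $\alpha_0=1$.

For $k=1,2,\dots$

1. Compute $v_k=v(x_k)$ and $\chi_k=\chi(x_k)$. If $\chi_k=0<v_k$, STOP. Otherwise choose $W_k$ and set $\pi=\pi_{k-1}$.
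2. Minimize (2.2) at $x_k$ with $B=W_k+\pi\chi_kI$, to obtain $d$, $\lambda$, $P$ and $e=e(x_k,\lambda)$.
3. If
$$P<\tfrac14\pi\chi_k\quad\text{and}\quad e\le v_k, \tag{2.5}$$
multiply $\pi$ by 10 and return to Step 2.
4. Set $(\pi_k,d_k,P_k,e_k)=(\pi,d,P,e)$. If $P_k=0$, STOP.
5. Starting from $\min\{1,2\alpha_{k-1}\}$, halve $\alpha$ until (2.3) holds. Call the result $\alpha_k$ and set $x_{k+1}=x_k+\alpha_kd_k$.

Algorithm II differs from Algorithm I in three main respects.

1. Rules R1 and R2 are dropped. Rule R1 causes the cycle in Example 1.
2. Rule R3 is enforced only when infeasibility is the dominant error. A tiny violation therefore cannot force a large parameter while the optimality error is still substantial.
3. The term $\pi\chi_kI$ keeps the directions bounded as $\pi$ grows. Example 2 shows that bounded matrices $W_k$ do not suffice. Damping in proportion to a residual is familiar from Levenberg–Marquardt methods [20].

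We call $x$ **$\epsilon$-terminal** if

$$\big[\,v(x)\le\epsilon\ \text{ and }\ e(x,\lambda)\le\epsilon\text{ for some }\lambda\,\big]\qquad\text{or}\qquad \chi(x)\le\epsilon<v(x). \tag{2.6}$$

The work needed to reach such a point depends on the conditioning of the constraints. For infeasible $x$, let $\bar d$ be the shortest minimizer of $m_x$ over the unit ball. We define the **slope** of the violation by

$$s(x)=\begin{cases}v(x)/\|\bar d\|&\text{if }m_x(\bar d)=0,\\ \chi(x)&\text{otherwise.}\end{cases}$$

In both cases,

$$\min\{v,s\}\le\chi\le s,\qquad s\|\bar d\|\le\chi. \tag{2.7}$$

For a single constraint $c$, we have $s=\|\nabla c\|$ and $\chi=\min\{v,\|\nabla c\|\}$.

Near a feasible point satisfying MFCQ, the linearized constraints have a solution of length $O(v)$ [17]. Hence $s$ is bounded away from zero on any compact set that contains no infeasible stationary point and whose feasible points satisfy MFCQ.

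## 3 Convergence and Complexity Analysis

We use the following assumptions.

**Assumptions I.**

**A1.** The functions $f$ and $c_i$ are continuously differentiable. On a convex set containing all the points $x_k$ and $x_k+d_k$, we have $0\le f\le F$ and $\|\nabla f\|\le G$. On this set $\nabla f$ is $L$-Lipschitz and each $\nabla c_i$ is $L_i$-Lipschitz, with $\sum_iL_i\le L$.

**A2.** The matrices $W_k$ are symmetric, with eigenvalues in $[\mu_{\min},\mu_{\max}]$, where $\mu_{\min}>0$.

The lower bound $0$ on $f$ is only a normalization. We set

$$\nu=G+\tfrac12\mu_{\max},\qquad \kappa=2\mu_{\max}+4\nu+4,\qquad D=2\max\{1,G/\mu_{\min}\}.$$

The first lemma gives estimates for the subproblem whose constants do not depend on $\pi$.

**Lemma 3.1** *Suppose that A2 holds and $\|\nabla f(x_k)\|\le G$. At every execution of Step 2 at $x=x_k$, the following statements are true.*

*(a) $P=\frac12d^TBd+\pi v+\sum_i\lambda_ic_i\ \ge\ \frac12\mu_{\min}\|d\|^2$.*

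*(b) $\|d\|\le D$.*

*(c) If $\chi>0$, then $P\ge\chi(\pi/2-\nu/s)\ge\pi\chi/2-\nu$. In particular, (2.5) implies $\pi<4\nu/s$.*

*(d) $P\ge\min\{1,e^2/\kappa\}$.*

*(e) If (2.5) holds, and $\hat d$ satisfies $\|\hat d\|\le\frac12$ and $m_x(\hat d)\le v/4$, then $\pi v<4\nu\|\hat d\|$.*

**Proof.** (a) Substituting (2.4) into $P=q(0)-q(d)$ gives the identity. Because $|\lambda_i|\le\pi$, each constraint contributes a nonnegative amount to $\pi v+\sum_i\lambda_ic_i$. A satisfied inequality contributes $\lambda_i[c_i]^+$. Thus

$$P\ge\tfrac12d^TBd+\sum_{i\in\mathcal I}\lambda_i[c_i]^+. \tag{3.1}$$

(b) Suppose $\|d\|\ge1$. Convexity gives $m_x(0)-m_x(d)\le\chi\|d\|$. Since $P\ge0$,

$$\tfrac12(\mu_{\min}+\pi\chi)\|d\|^2\le(G+\pi\chi)\|d\|,$$

and the bound follows.

(c) By (2.7) and $\|\bar d\|\le1$,

$$P\ge q(0)-q(\bar d)\ge\tfrac12\pi\chi-\nu\|\bar d\|\ge\chi(\pi/2-\nu/s)\ge\pi\chi/2-\nu.$$

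Condition (2.5) requires $\chi>0$, and then gives $\pi/2-\nu/s<\pi/4$.

(d) Suppose $P\le1$. By (c), $\pi\chi\le2+2\nu$, so $\|B\|\le\kappa/2$. Then (3.1) gives $\|Bd\|^2\le\|B\|\,d^TBd\le\kappa P$. It also bounds the complementarity term by $P\le\sqrt{\kappa P}$. Hence $e^2\le\kappa P$.

(e) Using $\chi\le v$, we have

$$\tfrac14\pi v>P\ge q(0)-q(\hat d)\ge\tfrac34\pi v-\nu\|\hat d\|-\tfrac18\pi v\ge\tfrac12\pi v-\nu\|\hat d\|.\qquad\square$$

By part (c), the loop in Steps 2–3 is finite. If $P_k=0$, then $e_k=0$, and the failure of (2.5) forces $\chi_k=0$. Since Step 1 did not stop, $v_k=0$ and $x_k$ is a KKT point.

To measure progress across changes of the parameter we use, as in [7], the scaled values $\psi_k=f(x_k)/\pi_k+v_k\ge0$.

**Lemma 3.2** *Suppose that Assumptions I hold, and let $a=\min\{1,(1-\eta)\mu_{\min}/(4L)\}$. Then*

$$\alpha_k\ge a/\pi_k,\qquad \psi_k-\psi_{k+1}\ge\eta\alpha_kP_k/\pi_k. \tag{3.2}$$

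*The first $K$ line searches use at most $2K+\log_2(\pi_K/a)$ trial points.*

**Proof.** Let $\alpha\in[0,1]$. Taylor's theorem, the convexity of $q$, the bound $\pi_k\ge1$ and Lemma 3.1(a) give

$$\phi_{\pi_k}(x_k+\alpha d_k)\le q(\alpha d_k)+\pi_kL\alpha^2\|d_k\|^2\le\phi_{\pi_k}(x_k)-\alpha P_k+\frac{2\pi_kL}{\mu_{\min}}\alpha^2P_k.$$

Any rejected steplength therefore exceeds $2a/\pi_k$. If none is rejected, then $\alpha_k\ge\alpha_{k-1}$. The first bound in (3.2) follows by induction. The second follows from (2.3), because $f\ge0$ and $\pi_{k+1}\ge\pi_k$.

If iteration $k$ uses $n_k$ trial points, then $\alpha_k\le2^{2-n_k}\alpha_{k-1}$. Multiplying these inequalities gives the last assertion. □

The next lemma is needed only for the study of limit points. It is an inequality of Łojasiewicz type; such inequalities are used in [1] to control products of multipliers and constraint values.

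The proof relies on three standard properties of globally subanalytic sets [2, 18]:

- They are preserved by first-order definitions.
- Each point in the closure of such a set is the endpoint of an analytic arc in the set.
- A subanalytic function of one variable that tends to zero as $t\downarrow0$ is bounded there by a positive power of $t$.

**Lemma 3.3** *Let the functions $c_i$ be real analytic on $\mathbb R^n$, and let $X$ be a closed ball. There are $\theta\in(0,1)$ and $\bar v>0$ such that, for each $x\in X$ with $v(x)\le\bar v$, some $\hat d$ satisfies $\|\hat d\|\le v(x)^\theta$ and $m_x(\hat d)\le v(x)/4$.*

**Proof.** Let $r(x)$ be the smaller of $1$ and $\inf\{\|d\|:m_x(d)\le v(x)/4\}$. It vanishes at feasible points. The function $t\mapsto\sup\{r(x):x\in X,\ v(x)\le t\}$, with $\sup\emptyset=0$, is subanalytic. It therefore suffices to show that it tends to zero with $t$.

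If it does not, there is $r_0>0$ such that $\{x\in X:r(x)>r_0\}$ has a feasible point in its closure. Choose an analytic arc $x(t)$ that starts at this point and lies in the set for small $t>0$. Each $c_i(x(t))$ either vanishes identically or equals $a_it^{p_i}(1+O(t))$ with $a_i\ne0$. Let $p\ge1$ be the least exponent among the constraints violated along the arc, so that $v(x(t))$ has exact order $t^p$.

Take $d(t)=-(t/p)x'(t)$. A constraint that vanishes identically on the arc has linearization zero at $d(t)$. For the others,

$$c_i(x(t))+\nabla c_i(x(t))^Td(t)=(1-p_i/p)a_it^{p_i}+O(t^{p_i+1}).$$

This is $O(t^{p+1})$ if $p_i\ge p$. If $p_i<p$, the constraint is an inequality with $a_i>0$, and the expression is positive for small $t$. Hence $m_{x(t)}(d(t))=o(v(x(t)))$ while $d(t)\to0$. This contradicts $r(x(t))>r_0$. □

We can now describe the limit points of Algorithm II.

**Theorem 3.4** *Let $f$ and the $c_i$ be twice continuously differentiable on $\mathbb R^n$, let A2 hold, and suppose that Algorithm II generates an infinite bounded sequence.*

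*(a) Every infeasible limit point is a stationary point of $v$.*

*(b) If $\{\pi_k\}$ is bounded, every feasible limit point is a KKT point. The sequence $\{\pi_k\}$ is bounded if every limit point is feasible and has a neighborhood in which the distance to the feasible set is $O(v)$.*

*(c) If the $c_i$ are real analytic, every feasible limit point that satisfies MFCQ is a KKT point, whether or not $\{\pi_k\}$ is bounded.*

**Proof.** By Lemma 3.1(b), A1 holds on a large ball once a constant is added to $f$.

Suppose first that $\{\pi_k\}$ is bounded. Then (3.2) gives $P_k\to0$, so $e_k\to0$. The multipliers are bounded, and hence feasible limit points are KKT points. Along a subsequence tending to an infeasible point, we eventually have $e_k\le v_k$. Then $\pi_k\chi_k/4\le P_k$, so $\chi$ vanishes at the limit.

For the rest of the proof, suppose that $\pi_k\to\infty$. Since $\psi_k$ converges, so does $v_k$. We use the following elementary fact. If $x_*$ is a limit point, and the steps that start in some ball $\mathcal N$ around $x_*$ have finite total length, then $x_k\to x_*$.

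(a) Suppose that $\chi\ge\chi_0>0$ on a ball $\mathcal N$ around a limit point $x_*$. For large $k$ with $x_k\in\mathcal N$, Lemma 3.1(c) gives $P_k\ge\pi_k\chi_0/4$. By (3.2) and Lemma 3.1(b),

$$\psi_k-\psi_{k+1}\ge\frac{\eta\chi_0}{4D}\|x_{k+1}-x_k\|.$$

Thus $x_k\to x_*$. But in $\mathcal N$ the parameter is increased only when $\pi<4\nu/\chi_0$, a contradiction.

(b) Assume the stated error bound, and take a convergent subsequence of the iterates at which $\pi$ is increased. Let $\hat d$ be the step from $x_k$ to a nearest feasible point. Along the subsequence, $\|\hat d\|=O(v_k)$ and $m_{x_k}(\hat d)=O(v_k^2)$. Lemma 3.1(e) then bounds $\pi$ at these iterates, a contradiction.

(c) Let $x_*$ be a feasible limit point that satisfies MFCQ and is not a KKT point. Then $v_k\to0$. By Lemmas 3.1(e) and 3.3, all but finitely many increases occur with $\pi v<4\nu v^\theta$, and hence with

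$$\pi v\le4\nu(4\nu/\pi)^{\theta/(1-\theta)}.$$

An increase adds $9\pi v$ to the penalty function, and $\pi$ runs through the powers of 10. The additions are therefore summable, and (2.3) gives $\sum_k\alpha_kP_k<\infty$.

There are a ball $\mathcal N$ around $x_*$ and a number $e_0>0$ such that $e(x,\lambda)\ge e_0$ for all $x\in\mathcal N$ and all admissible $\lambda$. Otherwise, take $x^j\to x_*$ with $e(x^j,\lambda^j)\to0$. A bounded subsequence of multipliers would make $x_*$ a KKT point, and an unbounded one would, after normalization, contradict MFCQ.

By Lemma 3.1(d), $P_k$ is bounded away from zero when $x_k\in\mathcal N$. Since $\|d_k\|\le D$, the steps starting in $\mathcal N$ have finite total length, and $x_k\to x_*$. Eventually $v_k<e_0$, after which (2.5) never holds. This contradicts $\pi_k\to\infty$. □

We come to the main result. It requires neither analyticity nor bounded iterates.

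**Theorem 3.5** *Suppose that Assumptions I hold, and let $\epsilon\in(0,1]$. Let $\sigma\in[0,1]$ be such that $s(x_k)\ge\sigma$ whenever $v_k>\epsilon$, and put $\rho=\max\{\sigma,\epsilon\}$. Then Algorithm II reaches an $\epsilon$-terminal point in at most*

$$\frac{C}{\rho\,\epsilon^2}\ \le\ \frac{C}{\epsilon^3}$$

*evaluations of the functions and their gradients. In the first case of (2.6), the multipliers are supplied by Step 2. The constant $C$ depends only on $F,G,L,\mu_{\min},\mu_{\max},\eta$ and an upper bound on $v(x_1)$.*

**Proof.** Suppose that (2.6) fails at $x_1,\dots,x_K$ for all multipliers computed in Step 2. For $k\le K$ with $v_k>\epsilon$ we then have $\chi_k>\epsilon$, so (2.7) gives

$$s(x_k)\ge\rho,\qquad \chi_k\ge\min\{v_k,\rho\}. \tag{3.3}$$

An increase of $\pi$ requires $e\le v_k$. It therefore requires $v_k>\epsilon$, since otherwise (2.6) would hold. Lemma 3.1(c) and (3.3) now give

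$$\pi_k\le C_1/\rho\quad(k\le K),\qquad C_1=\max\{4,40\nu\}. \tag{3.4}$$

Let $u_k=\max\{v_k,\epsilon\}$. We claim that

$$P_k\ge\min\{\pi_k\rho/C_1,\ u_k^2/\kappa\}. \tag{3.5}$$

If $e_k>u_k$, this follows from Lemma 3.1(d) and (3.4). If $e_k\le u_k$, the failure of (2.6) gives $u_k=v_k>\epsilon$. The failure of (2.5) then gives $P_k\ge\pi_k\min\{v_k,\rho\}/4$. This is at least $\pi_k\rho/C_1$ when $v_k\ge\rho$, and at least $v_k^2/\kappa$ when $v_k<\rho\le1$. So (3.5) holds, and we count the iterations in two classes.

*Case (i):* $P_k\ge\pi_k\rho/C_1$. By (3.2) and (3.4), each such iteration reduces $\psi_k$ by at least $\eta a\rho^2/C_1^2$. Their number is at most

$$\frac{C_1^2(F+v_1)}{\eta a\rho^2}.$$

*Case (ii):* $P_k\ge u_k^2/\kappa$. Group these iterations by the value $p$ of $\pi_k$ and by the number $U=2^j\epsilon$, $j\ge0$, for which $U\le u_k<2U$. The iterations with $\pi_k=p$ are consecutive, and along them $\phi_p$ is nonnegative and decreasing. At the first member of a group, $\phi_p\le F+2pU$. Each member reduces $\phi_p$ by at least $\eta aU^2/(\kappa p)$. The group therefore has at most

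$$\frac{\kappa}{\eta a}\Big(\frac{pF}{U^2}+\frac{2p^2}{U}\Big)$$

members. Summing the geometric series in $U\ge\epsilon$ and in $p\le C_1/\rho$ gives $O(\rho^{-1}\epsilon^{-2}+\rho^{-2}\epsilon^{-1})$.

Since $\epsilon\le\rho\le1$, both cases contribute $O(\rho^{-1}\epsilon^{-2})$ iterations. Lemma 3.2 and (3.4) give the same order for the number of evaluations. □

The number $\sigma$ may depend on $\epsilon$. For instance, if $s\ge\omega\min\{1,v\}^\theta$ at infeasible points, with $\omega>0$ and $0\le\theta\le1$, the bound is $O(\epsilon^{-2-\theta})$.

## 4 Worst-Case Examples

The first two examples concern Algorithm I. Both satisfy the assumptions of [7], and both are consistent with Theorem 3.12 of that paper. They refute the stronger statement in its Section 5. The last two examples give the lower bounds.

**Example 1.** For $\gamma>0$, consider the problem in $x=(t,w)$

$$\begin{aligned}\text{minimize}\quad&\gamma(2t^2-t)\\ \text{subject to}\quad&c_1=(2-t+t^2)\,w=0,\\&c_2=3t^2-2t^3-w^2\ge0,\\&c_3=t\ge0.\end{aligned} \tag{4.1}$$

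The feasible set is $[0,\frac32]\times\{0\}$, and the distance to it is at most $v$. There are no infeasible stationary points. Indeed, if $w\ne0$, then $(0,-w)$ is a descent direction for $v$, and if $w=0$, one can move $t$ toward the interval.

The only KKT point is $(\frac14,0)$, and it minimizes $\phi_\pi$ for every $\pi>0$. At $(1,0)$ only $c_1$ is active, and its gradient is $(0,2)$.

**Theorem 4.1** *Apply Algorithm I to (4.1) with matrices satisfying A2, with $\gamma\ge4\mu_{\max}$ and $\eta\le\frac14$. The other parameters and the sizes of the penalty increases are arbitrary. If the starting point satisfies*

$$0.9\le t\le1,\qquad 0<w\le\min\{\tfrac15,\Delta_{\min}\},$$

*then every steplength is one, the penalty parameter diverges, and the limit points are $(0,0)$ and $(1,0)$. Neither is a KKT point, although MFCQ holds at $(1,0)$.*

**Proof.** We examine two kinds of iterate, with $w$ in the stated range. At both, $d=(0,-w)$ satisfies the linearized constraints and lies in the box. Rule R1 therefore forces $m_x(d)=0$. Consequently, the direction minimizes $Q(d)=\nabla f^Td+\frac12d^TW_kd$ subject to the linearized constraints.

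*Case (i): $0.9\le t\le1$.* Put $\beta=(2t-1)/(2-t+t^2)\in(0,\frac12]$. The linearization of $c_1$ restricts the step to the line

$$d(\xi)=(-\xi,\ -w+\beta w\xi),$$

and that of $c_3$ requires $\xi\le t$. For $0\le\xi\le t$, the linearization of $c_2$ equals

$$3t^2-2t^3-6t(1-t)\xi+w^2(1-2\beta\xi)\ \ge\ 0.97-0.54>0.$$

At $\xi=t$, the convex function $Q(d(\xi))$ has derivative at most $-\gamma(4t-1)+2\mu_{\max}<0$. The direction is thus $d(t)$, and the trial point is $(0,\beta tw)$, with $0<\beta tw\le w/2$.

The violation falls from $v\ge1.9w$ to at most $w+w^2/4\le\frac34v$. The actual reduction in $\phi_\pi$ is therefore at least $\gamma t(2t-1)+\pi v/4$, while $P\le\gamma t(4t-1)+\pi v$. Since $2t-1\ge(4t-1)/4$, the unit step is accepted.

*Case (ii): $t=0$.* The linearization of $c_1$ gives the line

$$d(\xi)=(\xi,\ -w+w\xi/2).$$

On this line, the other two linearized constraints read $w^2(1-\xi)\ge0$ and $\xi\ge0$. At $\xi=1$, the derivative of $Q(d(\xi))$ is at most $-\gamma+2\mu_{\max}\le-\gamma/2$. The direction is thus $d(1)$, and the trial point is $(1,w/2)$.

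This direction also minimizes $q$, and $m_x(d(\xi))=w^2(\xi-1)$ for $\xi\ge1$. Taking the right derivative at $\xi=1$ gives

$$\pi w^2\ge\gamma/2. \tag{4.2}$$

Since $v=2w+w^2$, it follows that $\pi v\ge\gamma/w\ge5\gamma$. The step raises $f$ by $\gamma$ and reduces the violation to $w\le v/2$. The actual reduction is therefore at least

$$\tfrac12\pi v-\gamma\ \ge\ \tfrac14(\pi v+\gamma)\ \ge\ \eta P,$$

and the unit step is accepted.

After the first step, the iterates are $(0,\bar w)$, $(1,\bar w/2)$, $(0,\bar w/4),\dots$ for some $\bar w>0$. By (4.2), the parameter diverges. □

Rule R1 thus makes $\pi$ grow like $w^{-2}$ or faster, while the violation is of order $w$. The objective becomes negligible in the line search, which then accepts a step that undoes the previous progress.

Algorithm II solves (4.1) from every starting point. Its iterates are bounded, because $v$ is coercive and $\psi_k$ decreases once $f$ is shifted to be nonnegative. Parts (a) and (b) of Theorem 3.4 then apply.

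**Example 2.** The next failure does not involve R1. It is caused by long search directions.

**Theorem 4.2** *Run Algorithm I with $W_k=I$, $\Delta_k=1$, $\tau=\frac12$, $\eta\le\frac14$ and $\epsilon_1=0.1$. Let $\pi$ start at 1 and be multiplied by 10 until the rules hold. There are a $C^\infty$ problem in two variables and a starting point for which the iterates are bounded and have an infeasible limit point that is not stationary for $v$.*

**Proof.** For $j\ge2$, define

$$a_j=2^{-j},\quad b_j=1-2^{-j},\quad \beta_j=2^{-j^2},\quad p_j=10^{j^2},\quad w_j=\prod_{i\ge j}(1-\beta_i)^{-1}-1.$$

Then $0<w_j\le2\beta_j$ and $w_j-w_{j+1}=\beta_j(1+w_j)$. Put $l_j=b_j-a_j$ and $M_j=(b_j-a_{j+1})/\beta_j$.

Choose $S\in C^\infty(\mathbb R)$ with $S(t)=1$ for $t\le-\frac12$ and, for $j\ge3$,

$$S(a_j)=\tfrac12(w_{j-1}+w_j),\quad S'(a_j)=-l_j/p_j,\quad S(b_j)=0,\quad S'(b_j)=M_j/p_j.$$

To obtain these values, multiply the affine function prescribed at each $a_j$ and $b_j$ by a rescaled cutoff of radius $2^{-j-2}$. The supports are disjoint, and the $r$th derivatives are $O(2^{jr-(j-1)^2})$. The sum is therefore $C^\infty$.

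Let $\zeta\in C^\infty(\mathbb R)$ equal 0 for $t\le\frac13$ and 1 for $t\ge\frac23$. Take $f\equiv0$, with constraints

$$-3-S(t)-\zeta(t)w\ge0,\qquad 2(1+w)\ge0,$$

and start at $(a_3,w_3)$.

*At $(a_j,w_j)$*, suppose that $\pi\le p_j$ is a power of 10. The direction is $(\pi l_j/p_j,0)$ and $\chi^{\rm LP}=l_j/p_j$. The linearized constraints cannot be met in the box, and R2 reads $\pi l_j/p_j\ge0.1$. Since $\frac34\le l_j<1$, the parameter is raised to exactly $p_j$. Then $P=l_j^2/2$, and R3 holds. The unit step leads to $(b_j,w_j)$. It reduces $\phi_\pi$ by $p_j(w_{j-1}-w_j)/2\ge1$ and is accepted.

*At $(b_j,w_j)$*, with $\pi=p_j$,

$$m_x(d)=[3+w_j+d_w+M_jd_t/p_j]^++2[1+w_j+d_w]^-.$$

The vector $d=(-M_j,-1-w_j)$ satisfies (2.4) with multipliers $p_j$ and $(p_j-1-w_j)/2$, because $M_j^2/p_j<1$. It is therefore the search direction. We have $\chi^{\rm LP}\le2<v$, $m_x(0)-m_x(d)\ge1$ and $p_j\le P\le2p_j$. Rules R2 and R3 hold, and $\pi$ is unchanged.

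A trial steplength $\alpha\ge2\beta_j$ gives $t\le a_j-b_j\le-\frac34$. There $v\ge4>3+w_j$, so it is rejected. The steplength $\beta_j$ leads to $(a_{j+1},w_{j+1})$. It reduces $\phi_\pi$ by at least $p_j\beta_j/2\ge\eta\beta_jP$ and is accepted.

By induction, $(1,0)$ is a limit point. At that point $v=3$ and $\partial v/\partial w=1$. □

We turn to lower bounds. A *method* chooses each evaluation point, possibly at random, from the information obtained at earlier points. An evaluation may return derivatives of all orders.

Let $\mathcal P(\sigma)$ be the class of $C^\infty$ problems, of any dimension, with the following properties:

- the bounds in A1 hold on the whole space with $F=G=L=1$;
- the starting point is the origin, and $v(0)\le1$;
- $s\ge\sigma$ at every infeasible point.

Theorem 3.5 holds uniformly on this class.

We use the following construction of Carmon, Duchi, Hinder and Sidford [10, Sections 4–5]. There is a universal constant $\ell\ge1$ with this property. For every integer $T\ge1$ and every method, there is a $C^\infty$ function $H(z)=H_0(z)+\|z\|^2/10$ on some $\mathbb R^N$, with

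$$|H_0|\le\ell T,\qquad\|\nabla H_0\|^2\le\ell T,\qquad\|\nabla^2H\|\le\ell,$$

such that, with probability at least $\frac12$, $\|\nabla H\|>\frac12$ at all of the first $T$ evaluation points.

**Lemma 4.3** *Given $R,\delta>0$ and a method, there is a coercive $C^\infty$ function $h$ with 1-Lipschitz gradient such that:*

*(a) $h\ge-R$ and $h(0)\le R$;*

*(b) $\|\nabla h(z)\|\ge\frac14\sqrt{R/\ell}$ whenever $h(z)\ge R$;*

*(c) with probability at least $\frac12$, $\|\nabla h\|>\delta$ at all of the first $T=\lfloor R/(40\ell^2\delta^2)\rfloor$ evaluation points.*

**Proof.** Let $b=2\ell\delta$ and $h(z)=(b^2/\ell)H(z/b)$, where $H$ is chosen for the rescaled method. If $T=0$, take $H_0=0$. This gives (c) and the Lipschitz bound.

Moreover $h=h_0+\|z\|^2/(10\ell)$, with $|h_0|\le R/10$ and $\|\nabla h_0\|\le\sqrt{R/(10\ell)}$. This gives (a) and coercivity. If $h(z)\ge R$, then $\|z\|\ge3\sqrt{\ell R}$. Hence $\|\nabla h(z)\|\ge(\frac35-10^{-1/2})\sqrt{R/\ell}$, which gives (b). □

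In the remaining examples, $\epsilon>0$, $\sigma\ge0$, and

$$\rho=\max\{\sigma,\epsilon\}\le\min\{1/100,\ 1/(17\ell)\}. \tag{4.3}$$

**Example 3.** With $x=(y,z)\in\mathbb R\times\mathbb R^N$, consider

$$\text{minimize }\ \tfrac12(1+\sin y)\quad\text{subject to}\quad c(y,z)=2\rho(1-y^2)-h(z)\ge0. \tag{4.4}$$

**Theorem 4.4** *There is a universal constant $c_0>0$ with the following property. If (4.3) holds, then for every method there is a problem in $\mathcal P(\sigma)$ on which, with probability at least $\frac12$, none of the first $\lfloor c_0/(\rho\epsilon^2)\rfloor$ evaluation points is $\epsilon$-terminal. The problem has one inequality constraint, a compact feasible set and a feasible starting point.*

**Proof.** A method applied to (4.4) induces a method for $h$. Choose $h$ by Lemma 4.3, with $R=\rho$ and $\delta=160\rho\epsilon$. The bounds in A1 hold, the origin is feasible, and the feasible set is compact.

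At an infeasible point, either $y^2>\frac12$ or $h(z)>\rho$. Hence

$$s=\|\nabla c\|\ge\min\{2\sqrt2\,\rho,\ \tfrac14\sqrt{\rho/\ell}\}>\rho.$$

The problem thus belongs to $\mathcal P(\sigma)$, and the second case of (2.6) never occurs.

Suppose that the first case holds at $(y,z)$. From $v\le\rho$ and $h\ge-\rho$ we get $y^2\le2$, and so $\frac12\cos y\ge\frac1{14}$. The two components of the gradient of the Lagrangian give

$$\big|\tfrac12\cos y+4\rho\lambda y\big|\le\epsilon\le\tfrac1{28},\qquad \lambda\|\nabla h(z)\|\le\epsilon.$$

The first inequality implies $\lambda\ge1/(160\rho)$, and the second then implies $\|\nabla h(z)\|\le\delta$. Lemma 4.3(c) gives the result with $c_0=1/(40\cdot160^2\ell^2)$. □

Theorems 3.5 and 4.4 together show that (1.1) is the exact order of the complexity of $\mathcal P(\sigma)$ in the range (4.3).

**Example 4.** Finally, we measure the cost of waiting for a stationary point of $\phi_\pi$. Consider

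$$\text{minimize }\ \tfrac12(1-\cos y)\quad\text{subject to}\quad c(y,z)=2\rho y-\tfrac34-h(z)\ge0. \tag{4.5}$$

**Theorem 4.5** *Suppose that (4.3) holds. Run Algorithm II with $W_k=I$, but replace (2.5) by any deterministic test that permits an increase only when $P\le\epsilon^2$. On some problem in $\mathcal P(\sigma)$, this method makes at least $\lfloor c_0'/(\rho\epsilon)^2\rfloor$ evaluations before it reaches an $\epsilon$-terminal iterate, where $c_0'>0$ is universal.*

**Proof.** Choose $h$ by Lemma 4.3, with $R=\frac14$ and $\delta=400\rho\epsilon$. Since $\|\nabla c\|\ge2\rho$, problem (4.5) belongs to $\mathcal P(\sigma)$. By (2.4),

$$y_{k+1}=y_k-\omega_k\big(\tfrac12\sin y_k-2\rho\lambda_k\big),\qquad \omega_k=\frac{\alpha_k}{1+\pi_k\chi_k}\in(0,1].$$

As long as $\pi\le1/(5\rho)$, we have $0\le2\rho\lambda_k\le\frac25<\frac12\sin1$. The map $y\mapsto y-\frac12\omega_k\sin y$ is increasing, so the iterates keep $|y|\le1$. At such points $v\ge\frac14$ and $\chi\ge2\rho$, and (2.6) fails.

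Before it can reach a terminal iterate, the method must therefore increase the parameter from a value $\pi>1/(50\rho)$, at a point with $|y|\le1$ and $P\le\epsilon^2$. At that point $c=-v$, so Lemma 3.1(a) gives $(\pi-\lambda)v\le\epsilon^2$. Hence $\lambda\ge\pi/2>1/(100\rho)$.

Here $\kappa=12$, and Lemma 3.1(d) gives $\lambda\|\nabla h\|\le e\le4\epsilon$. Thus $\|\nabla h\|\le\delta$. Because the method is deterministic, Lemma 4.3(c) gives the result with $c_0'=1/(160\cdot400^2\ell^2)$. □

For $\sigma=0$ this lower bound has order $\epsilon^{-4}$. The same order results if increases are permitted whenever $P\le\pi^{-2}$, since the proof then gives $\|\nabla h\|\le8\pi^{-2}=O(\epsilon^2)$.

## 5 Final Remarks

Under Assumptions I, a line search penalty method with one guarded steering rule attains the best possible order of evaluation complexity. It does so without being told the tolerance or the conditioning of the constraints. The traditional update can be slower by a factor of order $1/\epsilon$, which confirms in the worst case the savings anticipated in [7]. Insisting on exact linearized feasibility, on the other hand, can prevent convergence altogether. For analytic constraints and bounded iterates, Algorithm II has the limit point property asserted in [7] for Algorithm I.

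These results have limits. The lower bounds let the dimension grow as $\epsilon$ decreases, and they concern a class in which only first derivatives have prescribed Lipschitz constants. We have not proved Theorem 3.4(c) for general smooth constraints. The practical performance of Algorithm II has not been tested.
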